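# Saturation of Nonnegatively Weighted Estimators of a Multivariate Conditional Cumulative Distribution Function

Claude

*Autonomous unpublished manuscript*

**Abstract** Slama, Slaoui and Fathallah proposed a recursive estimator of the conditional cumulative distribution function (CCDF) of $Y\in\mathbb R^q$ given $X\in\mathbb R^d$, with a Mean Weighted Integrated Squared Error ($MWISE$) of order $n^{-4/(d+4)}$. With a nonnegative kernel, it places nonnegative weights on the observed responses. We ask how much an estimator of this form can gain from an integer number $\beta\ge2$ of bounded derivatives in $x$, when its weights may depend on the whole sample. For $q\ge d+\beta+1$, we prove that the minimax $MWISE$ of such estimators is, up to logarithmic factors,
$$n^{-\min\{2\beta/(2\beta+d),\ 4/(d+2)\}}.$$
The same rate holds for the squared Kolmogorov distance at a point as soon as $q\ge1+\beta/2$. The bound $n^{-4/(d+2)}$ holds even if the weights are chosen with knowledge of the true distribution. The rate is attained by the original stochastic approximation algorithm with one additional feedback factor. For the pointwise risk, nonnegative weights already lose a power of $n$ when $q=2$, provided that $\beta\ge3$ and $d$ is large. They lose nothing in rate when $\beta>d(q-1)$, in particular when $q=1$.

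**Keywords** conditional cumulative distribution function, stochastic approximation algorithm, minimax lower bound, saturation, discrepancy

**AMS 2010 subject classifications** 62G20, 62C20, 62H12, 62L20.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a random vector $(X,Y)\in\mathbb R^d\times\mathbb R^q$, and let
$$\pi(y|x):=\mathbb P[Y\le y\,|\,X=x]$$
be the CCDF, with the inequality read coordinatewise. Many estimators of $\pi$ have the form
$$\widehat\pi(y|x)=\sum_{k=1}^n w_k(x)\,\mathbb 1_{\{Y_k\le y\}},\qquad w_k(x)\ge0. \tag{1}$$
After normalization, such an estimate is a distribution function, and one can simulate from it by resampling the responses.

The local averages of [18] and the adjusted Nadaraya–Watson estimator of [7] are of this form. So are the forests of [11] and [3], whose weights also depend on the responses. Using the stochastic approximation method of [13], Slama, Slaoui and Fathallah [16] built a recursive estimator for arbitrary $d$ and $q$, which has the form (1) when its kernel is nonnegative. They optimized its stepsize and bandwidth and obtained the rate $n^{-4/(d+4)}$. More recently, [12] studied the variance constants of a family of recursive estimators with $d=q=1$.

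On the minimax side, [14] and [4] showed that local averages are rate optimal for a real response under smoothness of order at most one. For multivariate responses and higher smoothness, [10] obtained minimax rates with local polynomial weights, which can be negative.

Nonnegative kernels cannot exploit more than two derivatives. This is an instance of the saturation of positive linear operators [9]. That argument does not cover weights computed from the responses, and data-dependent corrections are known to escape it in density estimation [8]. Moreover, the thinning results of [5], [17] and [6] show that selecting among $N$ observations can reduce the Kolmogorov discrepancy from $N^{-1/2}$ to nearly $N^{-1}$. It is therefore conceivable that the form (1) costs nothing. We know of no earlier lower bound for arbitrary weights that exceeds the unrestricted rate $n^{-2\beta/(2\beta+d)}$ of [19, 20].

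We show that response-dependent weights do improve the exponent of [16] whenever $\beta\ge3$, but that a multivariate response creates a second saturation level, $n^{-4/(d+2)}$. The reason is that a multivariate distribution function can be very smooth in $x$ while the conditional laws are almost mutually singular. To reach accuracy $\varepsilon$, the weights must then concentrate on observations with $|X_k-x|\lesssim\sqrt\varepsilon$, and at least of order $1/\varepsilon$ such observations are needed. This forces $n\varepsilon^{1+d/2}\gtrsim1$.

Section 2 gives the notation, the assumptions and two lemmas. Section 3 contains the lower bounds and the recursive estimator that matches them for large enough $q$. Section 4 uses a non-recursive estimator to show that a condition on $q$ is necessary. Section 5 concludes and states the cases left open.

## 2. Preliminaries

Let $f_X$ be the density of $X$ and put $a(x,y):=f_X(x)\pi(y|x)$. We consider the algorithm
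$$a_n(x,y)=(1-\gamma_n)a_{n-1}(x,y)+\gamma_n\,U_n(x)\,K_{h_n}(x-X_n)\,\mathbb 1_{\{Y_n\le y\}},\qquad \pi_n(y|x)=\frac{a_n(x,y)}{a_n(x,\infty)}, \tag{2}$$
with $a_0=0$ and $0/0=0$. The estimator of [16] corresponds to $U_n\equiv1$.

We use the following notation.

* A finite signed measure $\nu$ is identified with its distribution function $\nu(y)$, and $\|\nu\|:=\sup_y|\nu(y)|$. The measure with distribution function $a(x,\cdot)$ is written $a_x$.
* $K_h(u):=h^{-d}K(u/h)$, where $K\le1$ is a continuous symmetric probability density supported in $[-1,1]^d$.
* $\overline K$ is a bounded kernel supported in $[-1,1]^d$, with integral one and vanishing moments of orders $1,\dots,\beta-1$.
* $\partial_S:=\prod_{l\in S}\partial_l$ for a set $S$ of coordinates, and $\partial$ is the product over all coordinates.
* $c$ and $C$ are positive constants that depend only on the kernels and on $d,q,\beta$ and the bound $B$ below.

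The first of our two risks is that of [16]:
$$MWISE[\widehat\pi]:=\mathbb E\int(\widehat\pi(y|x)-\pi(y|x))^2f_X^2(x)f_{(X,Y)}(x,y)\,dx\,dy,$$
$$R_x[\widehat\pi]:=f_X^2(x)\,\mathbb E\|\widehat\pi(\cdot|x)-\pi(\cdot|x)\|^2 .$$
Clearly $MWISE\le\sup_xR_x$.

**Definition 1**
The class $\mathcal E_n^+$ consists of the estimators (1) with $\sum_kw_k(x)\le1$, where the weights are arbitrary measurable functions of $x$ and of the whole sample.

**Assumptions:**

Fix an integer $\beta\ge2$ and a number $B>0$. Let $\mathcal P$ be the set of laws satisfying the following conditions.

$(A_1)$ $(X,Y)$ has a bounded density, twice continuously differentiable in $x$.

$(A_2)$ The functions $f_X$ and $a(\cdot,y)$, $y\in\mathbb R^q$, have continuous partial derivatives of orders $0,\dots,\beta$, all bounded by $B$.

**Discussion of the assumptions:**
For $\beta=2$ this is essentially assumption $(A_3)$ of [16], with the bounds on $a$ and $f_X$ made uniform. Replacing $X$ by $\lambda X$, with $\lambda\ge1$, divides $B$ by $\lambda^d$ and the risks by $\lambda^{2d}$. It therefore suffices to prove lower bounds for one value of $B$. As in [16], no smoothness in $y$ is imposed. The laws in our lower bounds have smooth densities but are nearly singular.

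Three elementary facts will be used repeatedly. First, Taylor's formula gives
$$\|\mathbb E[K_h(x-X)\delta_Y]-a_x\|\le Ch^2,\qquad\|\mathbb E[\overline K_h(x-X)\delta_Y]-a_x\|\le Ch^\beta. \tag{3}$$
Second, if $\widehat\pi(\cdot|x)$ is obtained by normalizing a nonnegative measure $\widehat a$, then
$$f_X(x)\|\widehat\pi(\cdot|x)-\pi(\cdot|x)\|\le|f_X(x)-\widehat a(\infty)|+\|\widehat a-a_x\|\le2\|\widehat a-a_x\|. \tag{4}$$
Third, let $\phi$ be a smooth function on $\mathbb R^r$ that vanishes once some coordinate is large enough, with $\partial\phi$ integrable. Fubini's theorem gives
$$\int\phi\,d\nu=(-1)^r\int\nu(z)\,\partial\phi(z)\,dz. \tag{5}$$

The next lemma produces singular laws with smooth distribution functions. Its proof is the usual one for multivariate truncated powers; see [2]. A $k$-dimensional subspace $H\subset\mathbb R^r$ is *in general position* if its projection onto any $k$ coordinates is bijective. The span of the vectors $(l^j)_{1\le l\le r}$, $0\le j<k$, is an example.

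**Lemma 1**
Let $H$ be in general position, $1\le k<r$, and $p\in C_c^\infty(H)$. Then $F_p(z):=\int_H\mathbb 1_{\{w\le z\}}p(w)\,dw$ has bounded weak derivatives up to order $k$.

*Proof*
Let $|S|\le k$, and parametrize $H$ by $k$ coordinates that include $S$. Then $\partial_SF_p(z)$ is an integral of a bounded compactly supported function over the remaining $k-|S|$ parameters, so it is bounded.

We show by induction on $j\le k$ that every derivative of order $j$ is a linear combination of functions $\partial_SF_{p'}$ with $|S|\le j$ and $p'\in C_c^\infty(H)$. Apply $\partial_i$ to such a term, with $j<k$. If $i\notin S$, the result has the required form. If $i\in S$, choose $\eta\in H$ with $\eta_i=1$ and $\eta_l=0$ for $l\in S\setminus\{i\}$. Translation along $H$ gives $\partial_\eta F_{p'}=F_{\partial_\eta p'}$, so
$$\partial_i\partial_SF_{p'}=\partial_SF_{\partial_\eta p'}-\sum_{l\notin S}\eta_l\,\partial_{S\cup\{l\}}F_{p'}.\qquad\square$$

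The upper bounds need a balancing tool. We combine dyadic boxes, as in [5, 17], with the linear feedback of the self-balancing walk [1]. We include the proof because our target mean is only estimated.

Fix $N\ge2$ and at most $N$ cut points on each axis of $\mathbb R^q$. They divide the axis into left-open, right-closed *cells*. Build a balanced binary tree on the ordered cells, and call a product of $q$ tree intervals a *box*. A *grid point* has as coordinates cut points or $\pm\infty$.

For some $L\le C(\log N)^q$, every point lies in at most $L$ boxes, and for every grid point $z$ the set $\{y\le z\}$ is a disjoint union of at most $L$ boxes. Put $\Phi(y):=L^{-1/2}(\mathbb 1_A(y))_A$, indexed by the boxes. In Euclidean norm,
$$|\Phi(y)|\le1,\qquad \mathbb 1_{\{y\le z\}}=L\langle\xi_z,\Phi(y)\rangle\ \text{ for some }|\xi_z|\le1. \tag{6}$$

Let $u$ be a measurable function with values in $[0,1]$. For $t\le N$, put $u_t:=u(X_t,Y_t)$ and $v_t:=u_t\Phi(Y_t)$. Let $m:=\mathbb Ev_1$ and $\sigma:=\mathbb E[u_1\delta_{Y_1}]$. Given $\Lambda\ge1$ and a random vector $\widetilde m$ independent of these $N$ observations, define
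$$D_0=0,\qquad U_t=1-\Lambda^{-1}\langle D_{t-1},v_t\rangle,\qquad D_t=D_{t-1}+U_tv_t-\widetilde m. \tag{7}$$

**Lemma 2**
Assume that each coordinate of $Y$ falls in each of its cells with probability at most $\Lambda/N$, and that
$$\mathbb P\big[N|\langle\widetilde m-m,\xi\rangle|>\Lambda/2\big]\le\delta\quad\text{for every }|\xi|\le1. \tag{8}$$
Then, outside an event of probability at most $CN^{q+1}(\delta+e^{-\Lambda/16})$, we have for all $t\le N$
$$0\le U_t\le2,\qquad\Big\|\sum_{k\le t}U_ku_k\delta_{Y_k}-t\sigma\Big\|\le C\Lambda(\log N)^q.$$

*Proof*
We have $D_t=M_tD_{t-1}+v_t-\widetilde m$, where $M_t=I-v_tv_t^\top/\Lambda$. Fix $t$ and $|\xi|\le1$. Define, backwards, $\xi_t=\xi$ and $\xi_{k-1}=M_k\xi_k$. Then
$$\langle D_t,\xi\rangle=\sum_{k\le t}\langle\xi_k,v_k-m\rangle+\Big\langle\sum_{k\le t}\xi_k,\ m-\widetilde m\Big\rangle=:T_1+T_2.$$
Put $z_k=\langle\xi_k,v_k\rangle$. Since $|\xi_{k-1}|^2\le|\xi_k|^2-z_k^2/\Lambda$, we have $|\xi_k|\le1$ and $\sum_kz_k^2\le\Lambda$.

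The vector $\xi_k$ depends only on $v_{k+1},\dots,v_t$. For $\lambda=\pm1/4$, the inequality $e^{s-s^2}\le1+s$, valid for $|s|\le1/2$, gives
$$\mathbb E\big[\exp(\lambda\langle\xi_k,v_k-m\rangle-\lambda^2z_k^2)\,\big|\,v_{k+1},\dots,v_t\big]\le1.$$
Integrating over $v_1$, then over $v_2$, and so on, we obtain $\mathbb Ee^{\lambda T_1}\le e^{\Lambda/16}$. Hence $\mathbb P[|T_1|>\Lambda/2]\le2e^{-\Lambda/16}$.

The vector $N^{-1}\sum_k\xi_k$ has norm at most one and is independent of $\widetilde m$, so (8) applies to $T_2$. Thus
$$\mathbb P[|\langle D_t,\xi\rangle|>\Lambda]\le\delta+2e^{-\Lambda/16}.$$

Apply this bound to $\xi=v_{t+1}$, which is independent of $D_t$, to get $0\le U_{t+1}\le2$. Apply it also, together with (8), to every $\xi_z$. A union bound gives the stated probability. By (6), the error at a grid point is
$$L|\langle\xi_z,D_t+t(\widetilde m-m)\rangle|\le\tfrac32L\Lambda.$$
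Both measures are nonnegative, so passing to an arbitrary $y$ by monotonicity adds at most $tq\Lambda/N\le q\Lambda$. $\square$

## 3. Main results

In both lower bounds the law is chosen before the estimator. They therefore apply to weights that use the true distribution.

### 3.1. Lower bound for the $MWISE$

**Theorem 1**
Let $q\ge d+\beta+1$. For every large $n$ there is a law in $\mathcal P$ under which every $\widehat\pi\in\mathcal E_n^+$ satisfies
$$MWISE[\widehat\pi]\ge c\,n^{-4/(d+2)}.$$

*Proof*
*The law.* Put $r=q-1$. Let $H\subset\mathbb R^r$ be in general position, of dimension $r-d\ge\beta$. Let $V$ be an $r\times d$ matrix whose columns form an orthonormal basis of $H^\perp$.

Take independent $X$, $W$ and $\zeta$ with fixed smooth densities supported in the unit balls of $\mathbb R^d$, $H$ and $\mathbb R^q$ respectively. Let $Z$ be independent of them and uniform on $[-4,4]^r$. Put $\tau=n^{-3}$. According to an independent fair coin, set
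$$Y=(VX+W,\,0)+\tau\zeta\quad\text{(type I)},\qquad\text{or}\qquad Y=\Big(Z,\ 4r+2-\sum_lZ_l\Big)+\tau\zeta\quad\text{(type II)}.$$
A prime will denote the first $r$ coordinates.

The joint density is smooth and compactly supported. The only part of $\pi(y|x)$ that depends on $x$ is
$$\tfrac12\,\mathbb E\big[\mathbb 1_{\{\tau\zeta_q\le y_q\}}F_p(y'-Vx-\tau\zeta')\big],$$
where $p$ is the density of $W$. By Lemma 1, $(A_2)$ holds with a bound independent of $\tau$.

*Reduction to type I.* Fix $|x|\le1$ and the sample. Let $\mathcal I$ index the observations of type I, and put
$$\widehat\nu=\sum_{k\in\mathcal I}w_k\delta_{Y_k'},\qquad\nu=\tfrac12\,\mathrm{Law}(Vx+W+\tau\zeta'),\qquad e^2=\int_{[-3,3]^r}(\widehat\nu(z)-\nu(z))^2dz.$$
Both measures are supported in the ball of radius $2$.

Let $y$ be a new point of type II. Its last coordinate exceeds that of every point of type I. The coordinate sums of two points of type II differ by at most $2\sqrt q\,\tau$. Hence a point $\widetilde y$ of type II can satisfy $\widetilde y\le y$ only if $|\widetilde y_1-y_1|\le2\sqrt q\,\tau$.

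It follows that type II contributes at most $C\tau$ to $\pi(y|x)$. It contributes nothing to $\widehat\pi(y|x)$, except for a set of $y$ of probability at most $Cn\tau$. The density of $y'$ equals $8^{-r}$ on $[-3,3]^r$, and therefore
$$\int(\widehat\pi(y|x)-\pi(y|x))^2\,\pi(dy|x)\ge c\,e^2-Cn^{-2}. \tag{9}$$

*The weights must be local.* Let $\chi$ be smooth, supported in $[-3,3]^r$, and equal to one on the ball of radius $2$. Apply (5) and the Cauchy–Schwarz inequality to $\widehat\nu-\nu$, with the test functions $\chi(z)$ and $\chi(z)|V^\top z-x|^2$. Since $|V^\top Y_k'-X_k|\le\tau$ for $k\in\mathcal I$, we get
$$\sum_{k\in\mathcal I}w_k\ge\tfrac12-Ce,\qquad\sum_{k\in\mathcal I}w_k|X_k-x|^2\le C(e+\tau^2). \tag{10}$$

*The weights must be small.* For $z_2,\dots,z_r\in[2,3]$, the functions $\widehat\nu(z)$ and $\nu(z)$ reduce to their first marginals $\widehat G(z_1)$ and $G(z_1)$. The function $G$ is Lipschitz with a fixed constant $\ell\ge1$. The integral $\int_{-3}^3(\widehat G-G)^2$ equals the integral of $2|v-G(s)|$ over the points $(s,v)$ between the two graphs.

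Let $\widehat G$ have a jump of size $J$ at $t$. Take $v\in(\widehat G(t-),\widehat G(t))$ and put $b=|v-G(t)|$. For $s$ in an interval of length $b/(2\ell)$ on one side of $t$, the point $(s,v)$ lies between the graphs and $|v-G(s)|\ge b/2$. So this jump contributes at least $\int b^2/(2\ell)\,dv\ge J^3/(24\ell)$. Different jumps occupy disjoint ranges of $v$, whence
$$e^2\ge c\sum_{k\in\mathcal I}w_k^3. \tag{11}$$

*Conclusion.* Let $\varepsilon=c_0n^{-2/(d+2)}$ and suppose $e\le\varepsilon$. For large $n$, (10) shows that the observations of type I with $|X_k-x|^2\le C_1\varepsilon$ carry weight at least $1/4$, where $C_1$ does not depend on $c_0$. Let $M$ be their number. Hölder's inequality and (11) give $M\ge c/\varepsilon$. Since $\mathbb EM\le Cn\varepsilon^{d/2}$, Markov's inequality yields
$$\mathbb P[e\le\varepsilon]\le Cn\varepsilon^{1+d/2}=Cc_0^{1+d/2}\le\tfrac12$$
for small $c_0$. Take expectations in (9) and integrate against $f_X^3(x)\,dx$. $\square$

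**Remark 1**
The proof also works for $\tau=0$. It then gives a single law for which the bound holds for all large $n$, with the $MWISE$ integrated against that law. This law has no joint density, and it satisfies $(A_2)$ with weak derivatives.

### 3.2. Pointwise lower bound

At a single point, far fewer response coordinates are needed. Define
$$\theta_-:=\min\Big\{\frac12,\ \frac q\beta-\frac{2(q-1)}{\beta^2}\Big\},\qquad\theta_+:=\min\Big\{\frac12,\ \frac q\beta\Big\}.$$
Both equal $1/2$ when $\beta\le2(q-1)$.

**Theorem 2**
Let $q\ge2$. For every large $n$ there is a law in $\mathcal P$ under which every $\widehat\pi\in\mathcal E_n^+$ satisfies
$$R_0[\widehat\pi]\ge c\,n^{-2/(1+d\theta_-)}.$$

*Proof*
*The law.* The hyperplane $H=\{w:\sum_lw_l=0\}$ is in general position in $\mathbb R^q$. Let $W$ have a smooth density $p$ supported in its unit ball, and let $T$ have a smooth density $k$ supported in $[1,2]$. Put $\mathbf e=(1,\dots,1)/q$ and
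$$Z^s=W+sT\mathbf e,\qquad0<s\le2.$$
The coordinates of $Z^s$ lie in $[-3,3]$, and their sum is $sT$.

Let $\tau\in(0,1)$ be chosen later, and define
$$\lambda=\Big(\frac{\beta}{2(q-1)}-1\Big)_+,\qquad\omega=\lceil\tau^{-\lambda}\rceil,\qquad\varrho(u)=\frac{|u|^2}{1+|u|^2},\qquad s(x)=\tau+\varrho(\omega^{1/\beta}x).$$
Let $X$ have a fixed smooth compactly supported density, positive at $0$, and let $J$ be uniform on $\{1,\dots,\omega\}^q$. With $X,J,W,T$ independent, set
$$Y=8J+Z^{s(X)}.$$
The joint density is smooth and compactly supported.

*Verification of $(A_2)$.* The distribution function of $Z^s$ at $z$ is $F^s(z)=\int\psi(st)k(t)\,dt$, where $\psi(v)=F_p(z-v\mathbf e)$. By Lemma 1, $\psi$ has bounded weak derivatives up to order $q-1$, uniformly in $z$. So $\partial_s^jF^s$ is bounded for $j\le q-1$. Moreover,
$$\partial_s^{q-1}F^s(z)=\frac1s\int\psi^{(q-1)}(v)\,(v/s)^{q-1}k(v/s)\,dv.$$
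Further derivatives fall on the smooth kernel, which gives $|\partial_s^jF^s|\le Cs^{q-1-j}$ for $j\ge q-1$. For a proper subset $S$ of the coordinates, $W_S$ has a smooth density. The corresponding marginal $F^s_S$ thus has bounded $s$-derivatives of every order.

For each $l$, at most one value of $J_l$ satisfies $|y_l-8J_l|\le3$. For all other values, the event $\{8J_l+Z^s_l\le y_l\}$ is certain or impossible. Conditioning on $J$ gives
$$\mathbb P[8J+Z^s\le y]=\sum_{S\subset\{1,\dots,q\}}c_S\,\omega^{-|S|}F_S^s(z_S),$$
where $F^s_\emptyset=1$, and where $c_S\in[0,1]$ and $z_S$ do not depend on $s$. For $j\ge1$, the $j$-th derivative in $s$ is therefore at most $C(\omega^{-1}+\omega^{-q}s^{q-1-j})$.

All derivatives of $\varrho$ are bounded, and $|\nabla\varrho|\le2\sqrt\varrho$. So a product of $j$ derivatives of $\varrho$, of positive orders summing to $i$, is at most $C\min\{1,s^{j-i/2}\}$. By the chain rule, the $x$-derivatives of $\pi(y|x)$ of order $1\le i\le\beta$ are bounded by
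$$C\omega^{i/\beta}\big(\omega^{-1}+\omega^{-q}s^{q-1-i/2}\big)\le C\big(1+\omega^{1-q}\tau^{-\lambda(q-1)}\big)\le C.$$

*The bound.* Choose $\varphi\in C_c^\infty(\mathbb R)$ with total variation at most $C\omega$, such that $\varphi(t)=t-8j$ whenever $|t-8j|\le3$ and $1\le j\le\omega$. Then $\sum_l\varphi(Y_l)=s(X)T$, where the sum runs over the coordinates of $Y$.

Let $e=\|\widehat\pi(\cdot|0)-\pi(\cdot|0)\|$. We have
$$\sum_kw_k\ge1-e,\qquad\max_kw_k\le2e,\qquad\sum_kw_ks(X_k)\le2\tau+C\omega e.$$
The second inequality holds because the marginals of $\pi(\cdot|0)$ are continuous. The third follows from (5), applied to each marginal.

Put $\varepsilon=\tau/\omega$ and $\rho=\tau^{1/2}\omega^{-1/\beta}$. If $\tau$ is small and $e\le\varepsilon$, the observations with $s(X_k)\le C\tau$ carry weight at least $1/2$. These satisfy $|X_k|\le C\rho$, and there must be at least $1/(4\varepsilon)$ of them. Markov's inequality gives $\mathbb P[e\le\varepsilon]\le Cn\varepsilon\rho^d$.

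Finally $\rho\asymp\varepsilon^{\theta_-}$, because $(1/2+\lambda/\beta)/(1+\lambda)=\theta_-$. We can thus choose $\tau$ so that $\varepsilon\asymp n^{-1/(1+d\theta_-)}$ and $\mathbb P[e\le\varepsilon]\le1/2$. $\square$

### 3.3. Convergence rate of the recursive estimator $\pi_n$

Put
$$\kappa:=\min\Big\{\frac{2\beta}{2\beta+d},\ \frac4{d+2}\Big\}.$$
We run (2) with the stepsize $\gamma_n=1/n$ recommended in [16]. For the first four observations, take $U_k=h_k=1$. Afterwards we work in blocks $N<k\le2N$, with $N=4,8,16,\dots$. In such a block, put
$$\varepsilon=N^{-\kappa/2},\qquad h_k=h=\sqrt\varepsilon,\qquad\Lambda=C_0Nh^d\varepsilon(\log N)^2,$$
where $C_0$ is a large constant. The definition of $\kappa$ gives
$$Nh^d\varepsilon\ge1,\qquad N\varepsilon^{2+d/\beta}\ge1. \tag{12}$$

The target $\widetilde m$ is estimated with a separate bandwidth for each box. Let $g_i=2^ih$ for $0\le i\le I$, where $I$ is the largest integer such that $g_I\le\varepsilon^{1/\beta}$. Put $K^{(0)}=K_h$, and $K^{(i)}=K_h*\overline K_{g_i}$ for $i\ge1$. Then $|K^{(i)}|\le Cg_i^{-d}$, and $K^{(i)}(x-\cdot)$ is supported in the window $\mathcal W_i=x+[-2g_i,2g_i]^d$.

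Take three disjoint groups of $N/4$ past observations.

1. The coordinates of the responses in the first group are the cut points that define $\Phi$.
2. Let $N_i(A)$ be the number of observations of the second group in $\mathcal W_i\times A$. For each box $A$, let $i(A)$ be the smallest $i<I$ such that $N_i(A)\le(Ng_i^d\varepsilon)^2$. If there is none, let $i(A)=I$.
3. Let $\widetilde m_A$ be the average of $h^dK^{(i(A))}(x-X_k)\Phi_A(Y_k)$ over the third group.

During the block, compute $U_k(x)$ from (7) with $u(x',y)=K((x-x')/h)$, and clip it to $[0,2]$. Each factor is fixed when its observation arrives, and no horizon is needed. The rule does use stored past observations and the values of $\beta$ and $B$.

**Theorem 3**
For all $d,q\ge1$ and $n\ge2$, this estimator belongs to $\mathcal E_n^+$, and
$$\sup_{\mathcal P}\sup_xR_x[\pi_n]\le C\,n^{-\kappa}(\log n)^{2q+4}.$$

*Proof*
Fix $x$ and a block. We check the hypotheses of Lemma 2 conditionally on the first two groups.

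*The first two groups.* By (12), $\Lambda\ge C_0(\log N)^2$. The probabilities of the cells are uniform spacings. One of them exceeds $\Lambda/N$ with probability at most $qNe^{-\Lambda/2}$.

Put $P_i(A)=\mathbb P[X\in\mathcal W_i,\,Y\in A]$. There are at most $CN^q$ boxes, $I\le C\log N$, and $Ng_i^d\ge1/\varepsilon$. By Chernoff's inequality, outside an event of probability $CN^{-4}$,
$$NP_i(A)\le C(N_i(A)+\log N)\quad\text{and}\quad N_i(\mathbb R^q)\le CNg_i^d\qquad\text{for all }i,A.$$

Suppose that all these bounds hold. Then
$$P_i(A)\le CNg_i^{2d}\varepsilon^2\log N\qquad\text{whenever }i(A)=i. \tag{13}$$
For $i<I$, this follows from the selection rule and $Ng_i^d\varepsilon\ge1$. For $i=I$, it follows from $P_I(A)\le Cg_I^d$ and $Ng_I^d\varepsilon^2\ge2^{-d}$.

If $i(A)=i\ge1$, then $N_{i-1}(A)>(Ng_{i-1}^d\varepsilon)^2$. Each observation lies in at most $L$ boxes, so
$$\#\{A:i(A)=i\}\le\frac{CL}{Ng_i^d\varepsilon^2},\qquad i\ge1. \tag{14}$$

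*Bias of $\widetilde m$.* The coordinates with $i(A)=0$ are unbiased. This covers all coordinates when $\beta=2$, because then $I=0$. Let $\beta\ge3$. By (3), a coordinate with $i(A)=i\ge1$ has bias at most $Ch^dL^{-1/2}g_i^\beta$. With (14), this gives
$$h^{-2d}|\mathbb E\widetilde m-m|^2\le C\sum_{i=1}^I\frac{g_i^{2\beta-d}}{N\varepsilon^2}.$$
The function $g\mapsto g^{2\beta-d}/(N\varepsilon^2)$ is monotone. Its values at $g=h$ and $g=\varepsilon^{1/\beta}$ are
$$\frac{\varepsilon^{\beta-1}}{Nh^d\varepsilon}\qquad\text{and}\qquad\frac{\varepsilon^2}{N\varepsilon^{2+d/\beta}}.$$
Both are at most $\varepsilon^2$ by (12). Hence $|\mathbb E\widetilde m-m|\le Ch^d\varepsilon\sqrt{\log N}$.

*Fluctuations of $\widetilde m$.* Fix $|\xi|\le1$, and let $\xi^{(i)}$ be its restriction to the boxes with $i(A)=i$. The quantity $h^{-d}\langle\widetilde m,\xi^{(i)}\rangle$ is an average of $N/4$ independent copies of
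$$K^{(i)}(x-X)\langle\xi^{(i)},\Phi(Y)\rangle.$$
This variable is bounded by $Cg_i^{-d}\le CN\varepsilon$. The Cauchy–Schwarz inequality gives $\langle\xi^{(i)},\Phi(Y)\rangle^2\le\sum_{i(A)=i}\xi_A^2\mathbb 1_A(Y)$. By (13), its second moment is thus at most $CN\varepsilon^2\log N$.

By Bernstein's inequality, the average is within $C\varepsilon\log N$ of its mean, except with probability $N^{-q-6}$. Summing over $i$ and adding the bias proves (8) with $\delta=CN^{-q-5}$, provided that $C_0$ is large.

*Summation over the blocks.* Lemma 2 now applies. Outside an event of probability $CN^{-4}$, no clipping occurs and, by (3),
$$\max_{t\le N}\Big\|\sum_{k=N+1}^{N+t}U_kK_h(x-X_k)\delta_{Y_k}-t\,a_x\Big\|\le Ch^{-d}\Lambda(\log N)^q+CNh^2\le CN\varepsilon(\log N)^{q+2}.$$
The left-hand side is always at most $2Nh^{-d}+NB\le CN^2$. Its $L^2(\mathbb P)$ norm is therefore at most $CN^{1-\kappa/2}(\log N)^{q+2}$.

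Since $\gamma_n=1/n$, we have $na_n(x,\cdot)=\sum_{k\le n}U_kK_{h_k}(x-X_k)\delta_{Y_k}$. Minkowski's inequality over the blocks gives
$$\big(\mathbb E\|a_n(x,\cdot)-a_x\|^2\big)^{1/2}\le Cn^{-\kappa/2}(\log n)^{q+2},$$
and (4) completes the proof. $\square$

### 3.4. Optimal rates

**Corollary 1**
Let $\mathcal R=MWISE$ and $q\ge d+\beta+1$, or let $\mathcal R=R_0$ and $q\ge1+\beta/2$. Then, for large $n$,
$$c\,n^{-\kappa}\le\inf_{\widehat\pi\in\mathcal E_n^+}\sup_{\mathcal P}\mathcal R[\widehat\pi]\le\sup_{\mathcal P}\mathcal R[\pi_n]\le C\,n^{-\kappa}(\log n)^{2q+4}.$$

*Proof*
In view of Theorems 1–3, only the classical lower bound $cn^{-2\beta/(2\beta+d)}$ remains. Let $G_0$ and $G_1$ have smooth product densities supported in $[0,1]^q$ and $[2,3]^q$. Fix a smooth design density, and consider
$$\pi(\cdot|x)=b(x)G_0+(1-b(x))G_1,\qquad 1/4\le b\le3/4.$$
This model is equivalent to binary regression. Projecting $\widehat\pi(\cdot|x)$ onto the function $G_0$ in $L^2(dG_0)$ gives an estimator of $b(x)$. Its squared error is at most $C\int(\widehat\pi-\pi)^2\pi(dy|x)$. For regression functions with $\beta$ bounded derivatives, the pointwise and integrated minimax squared errors are at least $cn^{-2\beta/(2\beta+d)}$ [19, 20]. $\square$

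**Remark 2**
We have $\kappa>4/(d+4)$ whenever $\beta\ge3$. We have $\kappa<2\beta/(2\beta+d)$ exactly when $\beta(d-2)>2d$. For instance, take the dimensions $d=q=10$ of the largest simulation in [16]. The optimal pointwise exponent in $\mathcal E_n^+$ is $2/7$ for $\beta=2$, and it stays at $1/3$ for all $3\le\beta\le18$. Over the same range the unrestricted exponent rises to $18/23$.

**Remark 3**
Theorem 2 shows the loss of a power of $n$ whenever $d(\theta_--1/\beta)>1$. For every $q\ge2$ and $\beta\ge3$, this holds for large $d$. An example is $q=2$, $\beta=4$, $d\ge9$.

## 4. Asymptotic properties of a non-recursive estimator $\widetilde\pi_n$

We now show that the loss disappears when $\beta$ is large compared with $d$ and $q$. With $g=n^{-1/(2\beta+d)}$, put
$$\overline a=\frac1n\sum_{k=1}^n\overline K_g(x-X_k)\delta_{Y_k}.$$
Let $\widetilde a$ minimize $\|\nu-\overline a\|$ over the nonnegative measures $\nu$ on $\{Y_1,\dots,Y_n\}$. This is a finite linear program, and we take its solution of least Euclidean norm. Let $\widetilde\pi_n(\cdot|x)$ be the normalization of $\widetilde a$.

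The following lemma bounds the cost of removing negative mass.

**Lemma 3**
Let $\mu$ be a nonnegative measure and $\nu$ a signed measure on $\mathbb R^q$, both of total variation at most $M$. There is a measure $\sigma$ with $0\le\sigma\le\nu^+$ and
$$\|\sigma-\mu\|\le C(q,M)\,\|\nu-\mu\|^{1/q}.$$

*Proof*
We may assume $0<\eta:=\|\nu-\mu\|\le1$. For $b\in C_c^\infty(\mathbb R^q)$ with $\int|b|\le1$, put $\phi_b(y)=\int_{z\ge y}b(z)\,dz$. The norm of a signed measure is the supremum of its integrals against these functions. The set $\{0\le u\le1\}$ is convex and weakly compact in $L^2(\nu^+)$, so the minimax theorem [15] gives
$$\min_{0\le u\le1}\|\mu-u\nu^+\|=\sup_b\Big\{\int\phi_b\,d\mu-\int(\phi_b)_+\,d\nu^+\Big\}. \tag{15}$$

Fix a smooth $\psi$, with bounded derivatives of all positive orders, such that $(v-1)_+\le\psi(v)\le v_+$. For $0<t\le1$, put $\Psi=t\,\psi(\phi_b/t)$. The derivative $\partial\Psi$ is a sum, over the partitions $S_1,\dots,S_j$ of the coordinates, of the terms
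$$t^{1-j}\psi^{(j)}(\phi_b/t)\prod_{i\le j}\partial_{S_i}\phi_b.$$
Each $|\partial_S\phi_b|$ is bounded by the marginal of $|b|$ on the coordinates $S$. The sets $S_i$ partition the coordinates, so the product has $L^1$ norm at most one. Hence $\int|\partial\Psi|\le Ct^{1-q}$. By (5),
$$\int\phi_b\,d\mu\le Mt+\int\Psi\,d\mu\le Mt+C\eta t^{1-q}+\int\Psi\,d\nu\le Mt+C\eta t^{1-q}+\int(\phi_b)_+\,d\nu^+.$$
Take $t=\eta^{1/q}$ and use (15). $\square$

**Theorem 4**
For all $d,q\ge1$ and $n\ge2$, we have $\widetilde\pi_n\in\mathcal E_n^+$ and
$$\sup_{\mathcal P}\sup_xR_x[\widetilde\pi_n]\le C\,n^{-2\beta/(2\beta+d)}+C\Big(\frac{(\log n)^{q+1}}n\Big)^{2/(1+d\theta_+)}.$$
In particular, $\widetilde\pi_n$ attains the unrestricted rate if $\beta>d(q-1)$ or $\beta(d-2)<2d$.

*Proof*
The orthants form a Vapnik–Chervonenkis class. The maximal inequality of [21, Theorem 2.14.1] therefore gives
$$\mathbb E\|\overline a-\mathbb E\overline a\|^2\le Cn^{-1}\mathbb E\big[\overline K_g(x-X)^2\big].$$
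Together with (3), this yields $\mathbb E\|\overline a-a_x\|^2\le Cn^{-2\beta/(2\beta+d)}$.

Let $\Delta_n$ be the distance from $a_x$ to the set of nonnegative measures on the observed responses. Then $\Delta_n\le B$ and
$$\|\widetilde a-a_x\|\le2\|\overline a-a_x\|+\Delta_n.$$

For $0<h\le1$, there are a constant $C_1$ and a function $u$ with values in $[0,1]$ such that
$$\big\|C_1h^{-d}\,\mathbb E[u(X,Y)\delta_Y]-a_x\big\|\le Ch^{1/\theta_+}.$$
If $\theta_+=1/2$, this is the first bound in (3). Otherwise, apply Lemma 3 to $\mu=a_x$ and $\nu=\mathbb E[\overline K_h(x-X)\delta_Y]$. This $\nu$ has bounded total variation and satisfies $\nu^+\le C_1h^{-d}\,\mathrm{Law}(Y)$.

We only need the existence of good weights, so we may apply Lemma 2 with $\widetilde m=m$. Take $N=n$, let $\Lambda$ be a large multiple of $\log n$, and use the true marginal quantiles as cut points. With probability at least $1-Cn^{-2}$,
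$$\Delta_n\le Ch^{1/\theta_+}+C\frac{(\log n)^{q+1}}{nh^d}.$$
For large $n$, choose $h^{d+1/\theta_+}=(\log n)^{q+1}/n$ and apply (4). Either condition in the last assertion gives $1+d\theta_+<2+d/\beta$, so the second term is then negligible. $\square$

## 5. Conclusion

Under three or more derivatives, the exponent $4/(d+4)$ of [16] can be improved while the estimator stays recursive and remains a distribution function on the observed responses. When the response dimension is large enough, the best possible exponent is $\min\{2\beta/(2\beta+d),4/(d+2)\}$. To do better uniformly over $\mathcal P$, an estimator must use negative weights or put mass on unobserved responses.

We have not determined the exponent for every $(d,q,\beta)$. For the pointwise risk, Theorems 2 and 4 can leave a gap when $2(q-1)<\beta<d(q-1)$. There $\theta_+-\theta_-\le2(q-1)/\beta^2$. For the $MWISE$, we do not know whether the condition $q\ge d+\beta+1$ can be weakened. The powers of the logarithm have not been optimized.
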